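# Exact Gradients for Stochastic Spiking Neural Networks with Noise-Driven Spikes and Arbitrary Resets

Claude

*Autonomous unpublished manuscript*

## Abstract

Holberg and Salvi obtained pathwise gradients for stochastic differential equations with event discontinuities (Event SDEs) when the noise is tangent to the event surface and commutes with the reset. The standard noisy integrate-and-fire neuron satisfies neither condition. We show that, with the Brownian path held fixed, transversal noise makes the derivative of the first event time zero, and a non-commuting reset destroys differentiability. We then overcome both obstructions by letting the Brownian motion depend on the parameters through a time change and a rotation, which preserve its law. For networks of Event SDEs with smooth coefficients, we allow arbitrary smooth resets and events triggered by either the drift or the noise. Event times and time-changed trajectories become almost surely infinitely differentiable, and their derivatives have moments of all orders. The gradients satisfy a forward recursion along one trajectory and are unbiased, with no likelihood-ratio weight. We also obtain unbiased spike-time gradients for recurrent noisy integrate-and-fire networks with instantaneous exponential synapses.

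## 1 Introduction

Stochastic spiking neural networks (SSNNs) combine diffusive dynamics with jumps that the dynamics themselves trigger. The basic example is the *stochastic leaky integrate-and-fire* (SLIF) neuron [6]. Its membrane potential follows

$$dv_t=\mu_1(i_t-v_t)\,dt+\sigma\,dB_t \tag{1}$$

until it reaches a threshold $\psi>0$. The neuron then spikes and $v$ is reset to $0$. Training a network on its spike times requires differentiating through both the threshold and the reset.

Holberg and Salvi [7] studied this problem for general Event SDEs. There, $dy=\mu(y)dt+\sigma(y)\circ dB$ runs until an event function $\mathcal E$ vanishes, and a transition map $\mathcal T$ is then applied. Their Theorem 3.2 gives almost sure first derivatives of event times and trajectories, and a recursion for them. It assumes a deterministic gap between events and, on $\ker\mathcal E=\{\mathcal E=0\}$,

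$$\underbrace{\sigma\circ\mathcal T=\nabla\mathcal T\,\sigma}_{\text{commutation}},\qquad \underbrace{\nabla\mathcal E\,\sigma=0}_{\text{tangency}},\qquad \underbrace{\nabla\mathcal E\,\mu\ne0}_{\text{transversal drift}}. \tag{2}$$

Model (1) violates commutation, tangency and the gap condition. The networks in [7] instead fire through a Poisson intensity and reset by subtraction.

### 1.1 Contributions

We first show that the restrictions in (2) are real when all parameter values share one Brownian path (Proposition 3.1). An expected loss, however, depends only on the law of the solution, so we may use a different Brownian motion for each parameter value.

Our main result, Theorem 3.2, chooses these Brownian motions so that nearby solutions have their events at the same readings of their own clocks. For Brownian noise and smooth coefficients, it goes beyond [7, Theorem 3.2] in four ways.

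1. Commutation and the gap condition are dropped.
2. Events may be triggered by the noise, as in (1).
3. Derivatives of every order exist and have moments of every order.
4. The gradients are unbiased, and expected losses are $C^\infty$ (Theorem 4.1).

The theorem covers recurrent networks with smooth, delayed synapses. For networks of neurons (1), Theorem 4.2 extends the unbiased gradient formula to exponential synapses without delay.

## 2 Related work

**Differential equations with events.** For ODEs, event times are differentiated by the implicit function theorem [1]. This gives exact gradients for deterministic spiking networks [13]. The closest stochastic result is [7], whose model we adopt. That work also treats càdlàg rough drivers and needs less smoothness than we do. Dou, Chen, Lin and Xiao [4] analyse discretisation error and common-noise stability for integrate-and-fire networks in which the noise enters through the current.

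**Quasiderivatives.** The idea of using a time change, a rotation of the noise and a change of measure to make a derivative process tangent to a boundary is due to Krylov [9, 10]. Zhou [14] used it to estimate first and second derivatives of solutions of degenerate Dirichlet problems. For one unit between events, our equation (5) is a quasiderivative equation as in [14, Theorem 2.1], and the feedback (7) is of the kind used in that literature. We add an exact nonlinear coupling with no change of measure, prove that it is smooth to all orders, and carry it through resets and networks. A separate clock for each component is familiar from Kurtz's random time-change representations [5, Chapter 6].

**Sensitivities of killed diffusions.** Costantini, Gobet and El Karoui [2] differentiate expected exit functionals with respect to the domain. Crisan and Kohatsu-Higa [3] represent the gradient of a uniformly elliptic killed semigroup on a half-space through a reflected process. These results concern expectations up to a single exit, whereas we differentiate the event times themselves.

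## 3 Spiking networks as coupled Event SDEs

### 3.1 Stochastic spiking neural networks

Our running example consists of $K$ neurons (1) with independent noises and input currents

$$i^k_t=I_k+\sum_{j,n}w_{jk}\,h(t-\tau^j_n). \tag{3}$$

Here $\tau^j_n$ is the $n$-th spike of neuron $j$, $w$ is the weight matrix and $h$ is the synaptic response. The next definition allows general dynamics for each neuron.

### 3.2 Model definition

Fix a number of units $K$, a number of events per unit $N$, and a delay $\Delta>0$. Each unit has an Itô drift $b:\mathbb R^e\to\mathbb R^e$, a diffusion $\sigma:\mathbb R^e\to\mathbb R^{e\times d}$, an event function $\mathcal E:\mathbb R^e\to\mathbb R$ and a transition $\mathcal T:\mathbb R^e\to\mathbb R^e$. These may depend on the unit, and we suppress that index. The interactions $h_{jk}:\mathbb R^e\times\mathbb R\to\mathbb R^e$ vanish when their second argument is at most $\Delta$. For unit $k$ and $s\in\mathbb R^{KN}$, put

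$$f(x,s)=b(x)+\sum_{j,n}h_{jk}(x,s^j_n).$$

**Definition 3.1 (Network of Event SDEs).** Let $B=(B^1,\dots,B^K)$ be a standard $Kd$-dimensional Brownian motion. The solution started at $y_0\in\mathbb R^{Ke}$ is the càdlàg process that satisfies

$$dy^k_t=f(y^k_t,s_t)\,dt+\sigma(y^k_t)\,dB^k_t,\qquad s_t=\big((t-\tau^j_n)^+\big)_{j,n}, \tag{4}$$

between events. Here $\tau^k_0=0$ and, for $1\le n\le N$,

$$\tau^k_n=\inf\{t>\tau^k_{n-1}:\mathcal E(y^k_{t-})=0\},\qquad y^k_{\tau^k_n}=\mathcal T(y^k_{\tau^k_n-}).$$

After its $N$-th event, a unit follows (4) with no further events.

The *single-unit case* $K=1$, $h_{11}=0$ is [7, Definition 3.1] in Itô form. As there, parameters are appended to the state as constant coordinates, so it suffices to differentiate in the initial condition. Dependence on parameters can be cut off outside a compact set.

The drift and diffusion coefficient of $\mathcal E(y^k)$ are

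$$\alpha=\nabla\mathcal E\,f+\tfrac12\operatorname{tr}(\sigma^\top\nabla^2\mathcal E\,\sigma),\qquad g=\nabla\mathcal E\,\sigma\in\mathbb R^{1\times d}.$$

We write $C_b^\infty$ for smooth functions that are bounded together with each of their derivatives.

**Assumption 3.1.** The functions $\sigma,h_{jk},\nabla b,\nabla\mathcal T,\nabla\mathcal E,\nabla\alpha$ are in $C_b^\infty$, and $|\alpha|\le C(1+|\mathcal E|)$.

**Assumption 3.2.** For every unit, $\mathcal E(y^k_0)\ne0$ and $\inf_{\ker\mathcal E}|\mathcal E\circ\mathcal T|>0$.

**Assumption 3.3.** Every unit has a *collar* $\{|\mathcal E|\le\delta\}$, with $\delta\in(0,\infty]$, and is of one of two types.

- *Drift-driven:* $g=\mathcal E\beta$ for some $\beta\in C_b^\infty$, and $|\alpha|$ is bounded away from zero on the collar, uniformly in $s$.
- *Noise-driven:* $|g|$ is bounded away from zero on the collar.

The conditions on $\alpha$ in Assumption 3.1 follow from the others if $b$ is bounded. There are at most $KN$ events, so solving from one event to the next gives a unique strong solution.

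In the drift-driven case the Stratonovich correction to $\alpha$ is $\frac12\sum_i\nabla(\mathcal E\beta_i)\sigma_i$, which vanishes on $\ker\mathcal E$. This case is thus a uniform version of the last two conditions in (2). Neither case imposes any relation between $\mathcal T$ and $\sigma$. The SLIF neuron is noise-driven, with $\mathcal E=v-\psi$ and $\delta=\infty$.

### 3.3 Backpropagation

We first describe what happens outside (2) if the Brownian path is held fixed. In the single-unit case, $y^n_t$ denotes the solution after the $n$-th transition, with later events ignored.

**Proposition 3.1.** *Consider the single-unit case under Assumptions 3.1–3.3, and drive the solutions from all initial conditions $a$ by the same $B$. Almost surely on $\{\tau_1(y_0)<\infty\}$, the following hold.*

1. *If the unit is noise-driven, then $|\tau_1(a)-\tau_1(y_0)|=O(|a-y_0|^{3/2})$. In particular, $\tau_1$ has derivative zero at $y_0$.*
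2. *If it is drift-driven and commutation fails at $y_{\tau_1-}$, then for every $t>\tau_1$,*
$$\limsup_{a\to y_0}\frac{|y^1_t(a)-y^1_t(y_0)|}{|a-y_0|^{1/2}}=\infty.$$

We therefore let the noise depend on $a$. From now on, $y$ and $\tau^k_n$ without an argument refer to the *reference solution*, started at $y_0$ and driven by $B$. The symbol $\partial$ denotes the derivative at $a=y_0$ in a fixed direction $\xi_0$.

**Theorem 3.2.** *Let Assumptions 3.1–3.3 hold and fix $T>0$. For $a$ in a ball around $y_0$, there are standard $Kd$-dimensional Brownian motions $W(a)$, with $W(y_0)=B$, and continuous, strictly increasing clocks $A^k(a)$, with $A^k_u(y_0)=u$. There is also a random radius $R>0$ with $\mathbb ER^{-p}<\infty$ for all $p\ge1$. The solutions $y(a)$, started at $a$ and driven by $W(a)$, have versions with the following properties.*

**(i) Smoothness.** *Almost surely, for $|a-y_0|<R$, the events of unit $k$ up to time $A^k_T(a)$ are exactly*
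$$\tau^k_n(a)=A^k_{\tau^k_n}(a),\qquad\text{for those $n$ with }\tau^k_n\le T.$$
*On this ball, the map $a\mapsto\big(A^k_u(a),\,y^k_{A^k_u(a)}(a)\big)_{u\le T}$ is $C^\infty$ in the supremum norm. The supremum over the ball of each of its derivatives has moments of all orders.*

**(ii) Recursion.** *Let $(\theta^k_u,\xi^k_u)$ be the derivative $\partial$ of this map, so that $\partial\tau^k_n=\theta^k_{\tau^k_n}$. For a function $F(x,s)$ evaluated at $(y^k_u,s_u)$, write*
$$\dot F=\nabla_xF\,\xi^k_u+\sum_{\tau^j_n\le u}\frac{\partial F}{\partial s^j_n}\,\big(\theta^k_u-\partial\tau^j_n\big).$$
*Then $\theta^k_0=0$, $\theta^k$ is continuous, and*

$$d\theta^k=\kappa\,du,\qquad d\xi^k=(\dot f+\kappa f)\,du+\big(\dot\sigma+\tfrac12\kappa\sigma+\sigma\Omega\big)dB^k,\qquad \xi^k_{\tau^k_n}=\nabla\mathcal T(y^k_{\tau^k_n-})\,\xi^k_{\tau^k_n-}. \tag{5}$$

*Outside the collar and after $\tau^k_N$, we have $\kappa=0$ and $\Omega=0$. Otherwise, with $\eta=\dot{\mathcal E}/\mathcal E$,*

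$$\kappa=\eta-\frac{\dot\alpha}{\alpha},\qquad\Omega=0\qquad\text{for a drift-driven unit}, \tag{6}$$

$$\kappa=2\eta-\frac{2\,\dot g\,g^\top}{|g|^2},\qquad\Omega=\frac{\dot g^\top g-g^\top\dot g}{|g|^2}\qquad\text{for a noise-driven unit}. \tag{7}$$

**Remark 3.1.** Equations (5)–(7) are linear, and their coefficients are locally bounded before each next event. They therefore determine $(\theta,\xi)$, with the values at an event obtained from left limits. Only the reference trajectory appears in them, so $W(a)$ never has to be simulated.

**Remark 3.2.** In the single-unit case with $\sigma=0$, the process $\chi=\xi-\theta\,b(y)$ solves the usual variational equation. At an event $\nabla\mathcal E\,\xi=0$, which gives
$$\partial\tau_n=-\frac{\nabla\mathcal E\,\chi^-}{\nabla\mathcal E\,b^-},\qquad \chi^+=\nabla\mathcal T\chi^--(b^+-\nabla\mathcal T\,b^-)\,\partial\tau_n,$$
where $\mp$ marks values before and after the transition. These are the formulas of [1, 7].

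The Jacobians at a fixed time considered in [7] are obtained by bringing the clock back to that time.

**Corollary 3.3.** *In the single-unit case, fix $n\le N$ and $t>0$. The Brownian motions $W(a)$ can be chosen so that, almost surely on $\{\tau_n<t\}$, the quantities $\tau_1(a),\dots,\tau_n(a)$ and $y^n_t(a)$ are $C^\infty$ near $y_0$. Moreover $\partial y^n_t=\xi_t$, where on $[\tau_n,t]$ equation (5) is solved along $y^n$ with $\kappa=-\partial\tau_n/(t-\tau_n)$ and $\Omega=0$.*

## 4 Training stochastic spiking neural networks

### 4.1 Loss functions and unbiased gradients

Proposition 3.1 shows that an almost sure derivative may say nothing about the expected loss. We now show that the derivatives of Theorem 3.2 have the correct mean.

Let $F(t,x)$ be a vector-valued $C_b^\infty$ function that vanishes for $t\ge T-1$, including $t=\infty$. For smooth $\Phi$, we call

$$L=\Phi\Big(\big(F(\tau^k_n,y^k_{\tau^k_n-})\big)_{k,n},\ \Big(\int_0^\infty F(t,y^k_t)\,dt\Big)_k\Big)$$

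an *admissible loss*. Its derivative $\partial L$ follows by the chain rule from

$$\partial\big[F(\tau,y_{\tau-})\big]=F_t\,\theta_\tau+\nabla_xF\,\xi_{\tau-},\qquad \partial\!\int F\,dt=\int_0^T\big(F_t\,\theta_u+\nabla_xF\,\xi_u+\kappa_uF\big)\,du,$$

where $F_t$ is the partial derivative in time.

**Theorem 4.1.** *Let Assumptions 3.1–3.3 hold.*

1. *For every admissible loss, $a\mapsto\mathbb EL(a)$ is $C^\infty$ near $y_0$. Each of its derivatives at $y_0$ is the expectation of the corresponding pathwise derivative, which has moments of all orders.*
2. *In the single-unit case, let $\mathcal L$ be the generator between events. Let $G\in C_b^\infty$ satisfy $G\circ\mathcal T=G$ on $\ker\mathcal E$. If $0<t<T-1$ is almost surely not an event time, then*
$$\partial\,\mathbb EG(y_t)=\mathbb E\big[\nabla G(y_t)\,\xi_t-\theta_t\,\mathcal LG(y_t)\big].$$

### 4.2 Input currents and synaptic weights

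Consider the network (1), (3) with $\mu_1,\sigma>0$ and $v^k_0=0$. Suppose $h\in C_b^\infty$ vanishes on $(-\infty,\Delta]$. We differentiate in a direction $(\partial I,\partial w)$ and write $r^k=\psi-v^k$. As shown in Appendix D, the recursion reduces to ordinary differential equations along the path:

$$\frac{d\eta^k}{du}=-\mu_1\frac{\partial i^k+(i^k-\psi)\eta^k}{r^k}-2\mu_1\eta^k,\qquad \frac{d\theta^k}{du}=2\eta^k, \tag{8}$$

$$\partial i^k_u=\partial I_k+\sum_{\tau^j_n<u}\Big[\partial w_{jk}\,h(u-\tau^j_n)+w_{jk}\,h'(u-\tau^j_n)\big(\theta^k_u-\theta^j_{\tau^j_n}\big)\Big]. \tag{9}$$

Both $\eta^k$ and $\theta^k$ start at $0$. The variable $\eta^k$ is reset to $0$ when neuron $k$ fires, and stays $0$ after its $N$-th spike.

For an isolated neuron with $I>\psi$ and $\partial I=1$, the interval $[-1/(I-\psi),0]$ is invariant under (8). Hence

$$-\frac{2\tau_n}{I-\psi}\le\partial\tau_n\le0\qquad\text{for every }\sigma>0.$$

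By comparison, the likelihood-ratio weight $\mu_1B_T/\sigma$ for the same parameter has variance of order $\sigma^{-2}$.

### 4.3 Online learning with instantaneous synapses

Equations (8)–(9) run forward in time. A neuron needs only its own variables, its presynaptic spike times and their derivatives. This structure persists for the synapses used in [7, 13], where a spike makes the postsynaptic currents jump at once.

**Theorem 4.2.** *Consider the network of Section 4.2 with $h(s)=e^{-\mu_2s}\mathbf 1_{s\ge0}$, $\mu_2>0$, and any weight matrix. Solve (8)–(9) between spikes. At each spike of a neuron $j$, first perform the resets. Then, for every neuron $k$ that has fired fewer than $N$ times, update*

$$\eta^k\leftarrow\eta^k-\mu_1w_{jk}\,\frac{\theta^k-\theta^j}{r^k}. \tag{10}$$

*Let $L$ be an admissible loss that depends only on the spike times. Then $(I,w)\mapsto\mathbb EL$ is $C^1$, and*

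$$\partial\,\mathbb EL=\mathbb E\Big[\sum_{\tau^k_n\le T}\frac{\partial L}{\partial\tau^k_n}\,\theta^k_{\tau^k_n}\Big], \tag{11}$$

*where the sum is integrable.*

## 5 Conclusion

Letting the Brownian motion vary with the parameters removes the commutation condition of [7] and allows the noise itself to trigger events. It gives derivatives of all orders, moment bounds and unbiased gradients. In particular, it gives an unbiased online gradient for recurrent SLIF networks with a hard threshold and a hard reset.

The method relies on Brownian scaling, so it does not cover the general rough drivers of [7]. We also leave open event surfaces on which $\nabla\mathcal E\,\sigma$ vanishes at some points but not at others. For instantaneous synapses, we prove integrability and unbiasedness but not higher moments. Finally, the discretisation error of (5), whose coefficients are singular at events, remains to be analysed.

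# Appendix

Section A collects the tools from stochastic analysis. Section B proves Theorem 3.2 and Corollary 3.3. Section C treats expected losses, Section D treats SLIF networks, and Section E proves Proposition 3.1. The filtration $(\mathcal F_u)$ satisfies the usual conditions, and constants may change from line to line.

## A Flows and time changes

We use two standard results.

*Stochastic flows* [8, Section 4.6, in particular Theorem 4.6.5]. Consider an SDE with predictable coefficients that are smooth in space and of linear growth. Suppose the growth constant and each spatial derivative are bounded by a process that is almost surely integrable in time (square integrable for the diffusion). Then the solutions form a flow of $C^\infty$ diffeomorphisms. Its spatial derivatives are jointly continuous and solve the formally differentiated equations.

*Knight's theorem* [11, Theorem V.1.9]. Take finitely many continuous local martingales starting at zero, with zero mutual brackets and quadratic variations tending to infinity. Time-changing each by the inverse of its own quadratic variation gives independent Brownian motions.

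Different units will be time-changed differently. We therefore need a description of solutions that does not refer to a filtration. The following is a standard transformation of Doss–Sussmann type [12].

**Lemma A.1.** *Let $W$ be a Brownian motion in some filtration. Let $H_t(x)$ be progressively measurable, bounded and uniformly Lipschitz in $x$. Consider one unit with dynamics $dx=(b+H_t)(x)dt+\sigma(x)dW$ and with the events of Definition 3.1. Its trajectory and events up to time $t$ are determined pathwise by its initial value, $W$ and $(H_s)_{s\le t}$, through a rule that does not depend on the filtration.*

*Proof.* The flow $\varphi$ of $dx=b\,dt+\sigma\,dW$ is a measurable function of $W$. Starting from time $0$ or from an event, solve the locally Lipschitz ODE
$$\dot z_t=\nabla\varphi_t(z_t)^{-1}H_t(\varphi_t(z_t)),$$
with $z=\varphi^{-1}(x)$ at the starting time. The Itô–Wentzell formula [8, Section 3.3] and pathwise uniqueness give $x_t=\varphi_t(z_t)$ until the next event. The ODE cannot explode before then, because $\varphi_t^{-1}(x_t)$ is locally bounded. Detecting the event and applying $\mathcal T$ are pathwise operations. ∎

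## B Proof of Theorem 3.2

Define, along the reference solution,

$$\ell_u=1+|y_u|+\sum_{k\text{ noise-driven}}\frac{\mathbf 1_{u<\tau^k_N}}{|\mathcal E(y^k_u)|},\qquad \Lambda_u=\int_0^u\ell_t\,dt.$$

We need two lemmas. The first shows that the singularity $1/|\mathcal E|$ is mild enough to be handled without a change of measure.

**Lemma B.1.** *For every $q>0$ we have $\mathbb Ee^{q\Lambda_T}<\infty$. The bound is locally uniform in $y_0$. It involves the $h_{jk}$ only through their suprema and the constant in $|\alpha|\le C(1+|\mathcal E|)$.*

*Proof.* The maps $f$ and $\mathcal T$ grow at most linearly, and there are at most $KN$ jumps. Gronwall's inequality gives
$$\sup_{u\le T}|y_u|\le C\Big(1+|y_0|+\sum_k\sup_{u\le T}\Big|\int_0^u\sigma(y^k)\,dB^k\Big|\Big).$$
Since $\sigma$ is bounded, the right side has all exponential moments.

Fix a noise-driven unit, and put $r=|\mathcal E(y^k)|$ and $V=1+\sqrt r$. On $[\tau^k_{n-1},\tau^k_n)$, Itô's formula shows that the drift of $V$, plus $qV/r$, is at most
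$$\frac{C(1+r)}{\sqrt r}-\frac{|g|^2}{8r^{3/2}}+\frac{q(1+\sqrt r)}{r}.$$
This is negative for small $r$, because $|g|$ is bounded below there. For the remaining $r$ it is at most $C_qV$. Hence
$$V_u\exp\Big(q\int_{\tau^k_{n-1}}^u\frac{dt}{r_t}-C_qu\Big)$$
is a nonnegative local supermartingale on that interval. Localise, and use $V\ge1$ and Fatou's lemma, to get
$$\mathbb E\exp\Big(q\int_{\tau^k_{n-1}\wedge T}^{\tau^k_n\wedge T}\frac{dt}{r_t}\Big)\le e^{C_qT}\,\mathbb E\sup_{u\le T}V_u<\infty.$$
Hölder's inequality combines these finitely many bounds. ∎

**Lemma B.2.** *Let $Z(a)$ solve $dZ=P_u(Z)du+Q_u(Z)dB$ between the event times of $y$, with $Z_S=J_S(Z_{S-})$ at each such time $S$. Assume the following.*

- *$P$ and $Q$ are predictable, $J_S$ is $\mathcal F_S$-measurable, and all three are smooth and vanish at $0$.*
- *Each derivative of positive order of $P_u$ is bounded by a constant times $\ell_u$.*
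- *Each derivative of positive order of $Q_u$, of $J_S$ and of the deterministic map $a\mapsto Z_0(a)$ is bounded by a constant.*

*Then $a\mapsto(Z_u(a))_{u\le T}$ has a version that is $C^\infty$ in the supremum norm. For every multi-index $\iota\ne0$ and every $p\ge1$,*
$$\mathbb E\sup_{|a-y_0|\le1}\sup_{u\le T}|\partial_a^\iota Z_u(a)|^p<\infty.$$

*Proof.* Smoothness follows by composing the stochastic flow with at most $KN$ smooth jump maps.

We prove moment bounds for fixed $a$ by induction on $|\iota|$. The process $X=\partial^\iota_aZ$ solves the linearised equation with source terms that are polynomials in lower derivatives. Put
$$M_u=1+\sup_{t\le u}\sum_{0<|\iota'|<|\iota|}|\partial_a^{\iota'}Z_t|^{|\iota|}.$$
For even $p$, Itô's formula and Young's inequality give a constant $C_1$ such that
$$d|X|^p\le C_1(|X|^p+M^p)\,\ell\,du+d(\text{local martingale}),\qquad |X_S|^p\le e^{C_1}(|X_{S-}|^p+M_S^p).$$
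Let $n_u\le KN$ count the event times up to $u$, and multiply by $e^{-C_1(\Lambda_u+n_u)}$. After localisation, every stopping time $S'\le T$ satisfies
$$\mathbb E\big[e^{-C_1(\Lambda_{S'}+n_{S'})}|X_{S'}|^p\big]\le|X_0|^p+(1+KN)\,\mathbb EM_T^p.$$
The right side is bounded uniformly in $a$, by induction. Cauchy–Schwarz and Lemma B.1 give $\mathbb E|X_{S'}|^{p/2}\le C$, uniformly in $S'$ and $a$.

Stopping when $|X|$ first reaches $\lambda$ yields $\mathbb P(\sup_u|X_u|>\lambda)\le C\lambda^{-p/2}$. Since $p$ is arbitrary, this completes the induction. The Sobolev embedding on the unit ball then moves the supremum over $a$ inside the expectation. ∎

*Proof of Theorem 3.2.*

**Step 1: An auxiliary system.** For each unit we construct a state $Y$, a clock $A_u=u+\Theta_u$ and a ratio $\rho$. The aim is the identity

$$\mathcal E(Y_u)=\rho_u\,\mathcal E(y_u), \tag{12}$$

which forces $Y$ and $y$ to have the same events as long as $\rho>0$.

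For unit $k$, unprimed coefficients are evaluated at $(y^k_u,s_u)$. Primed coefficients are evaluated at $(Y^k_u,s'_u)$, where
$$(s'_u)^j_n=(u-\tau^j_n)^++\Theta^k_u-\Theta^j_{u\wedge\tau^j_n}.$$
The equations are

$$dY=c\,f'\,du+\sqrt c\,\sigma'O\,dB^k,\qquad dA=c\,du,\qquad d\rho=\rho\,(\nu\,du+\gamma\,dB^k). \tag{13}$$

After $\tau^k_N$, take $c=1$, $O=\mathrm{Id}$, $\gamma=0$ and $\nu=0$. Before $\tau^k_N$, use the following table.

| Position of $y^k_u$ | $c$ | $O$ | $\gamma$ | $\nu$ |
|---|---|---|---|---|
| outside the collar | $1$ | $\mathrm{Id}$ | $(g'/\rho-g)/\mathcal E$ | $(\alpha'/\rho-\alpha-\gamma g^\top)/\mathcal E$ |
| collar, noise-driven | $\rho^2\lvert g\rvert^2/\lvert g'\rvert^2$ | $O_*$ | $0$ | $(c\alpha'/\rho-\alpha)/\mathcal E$ |
| collar, drift-driven | $\rho\alpha/\alpha'$ | $\mathrm{Id}$ | $\sqrt c\,\beta'-\beta$ | $-\gamma\beta^\top$ |

To define $O_*$, take the unit row vectors $e_1=g'/|g'|$, $e_2=g/|g|$ and $e_3=(e_1+e_2)/|e_1+e_2|$, and put
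$$O_*=(\mathrm{Id}-2e_1^\top e_1)(\mathrm{Id}-2e_3^\top e_3).$$
This matrix is orthogonal, satisfies $e_1O_*=e_2$, and is the identity when $e_1=e_2$. In the second row of the table we thus have $\sqrt c\,g'O=\rho g$.

Start from $Y_0=a^k$, $A_0=0$ and $\rho_0=\mathcal E(a^k)/\mathcal E(y^k_0)$. At each reference event $S=\tau^k_n$, set
$$Y_S=\mathcal T(Y_{S-}),\qquad \rho_S=\mathcal E(Y_S)/\mathcal E(y^k_S).$$

Collect the differences $Y^k-y^k$, $\rho^k-1$, $\Theta^k$ and $\Theta^k_{\cdot\wedge\tau^k_n}$ in one vector $Z$, measured in the maximum norm. Its drift, diffusion and jump increments vanish at $Z=0$. The row of the table in use depends only on the reference solution, so switching rows does not affect smoothness in $Z$.

The functions $g$ and $\alpha$ are Lipschitz. By Assumption 3.3, there is therefore $0<\varepsilon_0\le\min(\frac14,\frac\Delta2)$ such that, for $|Z|\le2\varepsilon_0$, we have $c\in[\frac12,2]$ and the denominators $|g'|$, $|\alpha'|$, $|e_1+e_2|$ are bounded below wherever they are used.

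On this set, the derivatives in $Z$ of the drift are bounded by $C\ell_u$. Indeed, the only unbounded factors are $|f'|\le C(1+|y_u|)$ and, in the second row, $1/|\mathcal E|$. For the quotients $\alpha/\mathcal E$ and $\alpha'/\mathcal E$ we use $|\alpha|+|\alpha'|\le C(1+|\mathcal E|)$. The derivatives of the diffusion are bounded by constants. So are those of the jumps, by Assumption 3.2.

Multiply the drift, diffusion and jump increments of $Z$ by a smooth cutoff that equals $1$ on $\{|Z|\le\varepsilon_0\}$ and $0$ outside $\{|Z|<2\varepsilon_0\}$. From now on $Z(a)$ is the solution of this system. Lemma B.2 applies to it, and $Z(y_0)=0$. Hence
$$\sup_{u\le T}|Z_u(a)|\le\Gamma|a-y_0|\qquad\text{for }|a-y_0|\le1,$$
where $\Gamma\ge1$ has moments of all orders.

Choose $r_0\le1$ so that no $\mathcal E(a^k)$ vanishes for $|a-y_0|<r_0$. Set
$$R=\min(r_0,\varepsilon_0/\Gamma),\qquad \zeta(a)=T\wedge\inf\{u:|Z_u(a)|\ge\varepsilon_0\}.$$
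Then $1/R$ has all moments. The cutoff has no effect on $[0,\zeta(a)]$, and $\zeta(a)=T$ whenever $|a-y_0|<R$.

**Step 2: The events coincide.** Between events and before $\zeta\wedge\tau^k_N$, Itô's formula gives
$$d\mathcal E(Y)=c\alpha'\,du+\sqrt c\,g'O\,dB^k,$$
$$d\big(\rho\,\mathcal E(y)\big)=\rho\,(\alpha+\mathcal E\nu+\gamma g^\top)\,du+\rho\,(g+\mathcal E\gamma)\,dB^k.$$
In the first two rows of the table the right sides agree. In the third row the drifts agree, and the difference $D=\mathcal E(Y)-\rho\,\mathcal E(y)$ satisfies $dD=D\sqrt c\,\beta'\,dB^k$.

So $D$ solves a homogeneous linear equation with bounded coefficients. It vanishes at time $0$ and after each reset, which proves (12). Since $\rho_{u-}\ge\frac34$, for $0<u\le\zeta\wedge\tau^k_N$ we have $\mathcal E(Y_{u-})=0$ if and only if $\mathcal E(y_{u-})=0$.

**Step 3: The law is correct.** Fix $a$. In this step, continue each clock and rotation after $\zeta$ with $c=1$ and $O=\mathrm{Id}$. Let $U^k$ be the inverse of $A^k$, and define
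$$W^k_t(a)=\int_0^{U^k_t}\sqrt{c^k_u}\,O^k_u\,dB^k_u.$$
Before the time change, the $Kd$ scalar martingales have zero mutual brackets. Those of unit $k$ have quadratic variation $A^k$. By Knight's theorem, $W(a)$ is a standard $Kd$-dimensional Brownian motion. Clearly $W(y_0)=B$.

Let $y(a)$ be the strong solution driven by $W(a)$, and put $\hat y^k_t=Y^k_{U^k_t}$ for $t\le A^k_\zeta$. We claim that $\hat y^k=y^k(a)$ on this interval.

In the filtration $(\mathcal F_{U^k_t})_t$, the process $W^k(a)$ is a Brownian motion. Time-changing (13) gives $d\hat y^k=f'dt+\sigma(\hat y^k)dW^k$. By Step 2, the resets of $\hat y^k$ occur exactly at its events, which are $\hat\tau^k_n=A^k_{\tau^k_n}$ for $\tau^k_n\le\zeta$.

We next check the input at time $t=A^k_u$, for $u\le\zeta$. Up to $\zeta$, any two clocks differ by at most $2\varepsilon_0\le\Delta$.

- If $\tau^j_n\le u$, then $(s'_u)^j_n=t-\hat\tau^j_n$, which is the correct lag.
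- If $\tau^j_n>u$, then $(s'_u)^j_n=A^k_u-A^j_u\le\Delta$, so this event contributes nothing to $f'$. If $\hat\tau^j_n$ is defined, the correct lag $t-\hat\tau^j_n$ is smaller still, and also contributes nothing.

Thus $\hat y^k$ receives the input generated by the times $\hat\tau^j_n$, and this input is adapted to $(\mathcal F_{U^k_t})_t$. Lemma A.1 applies to both $\hat y^k$ and $y^k(a)$.

Suppose $\hat y^j$ and $y^j(a)$ agree on $[0,m\Delta\wedge A^j_\zeta]$ for every $j$. This is true for $m=0$. If $t\le(m+1)\Delta\wedge A^k_\zeta$, then $t-\Delta\le m\Delta\wedge A^j_\zeta$ for every $j$. So the two inputs to unit $k$ agree up to $t$, and by Lemma A.1 so do the two trajectories. Induction on $m$ proves the claim.

For each $a$, modify $y(a)$ on a null set so that $y^k_{A^k_u}(a)=Y^k_u(a)$ for all $u\le\zeta(a)$. Part (i) now follows from Steps 1 and 2.

**Step 4: The recursion.** At $a=y_0$ we have $c=\rho=1$ and $O=\mathrm{Id}$. Put $\kappa=\partial c$ and $\Omega=\partial O$. Differentiating (13) and the reset gives (5). Differentiating (12) gives $\partial\rho=\dot{\mathcal E}/\mathcal E=\eta$. The formulas for $\kappa$ follow from the table.

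Finally, $\partial e_1$ is the component of $\dot g/|g|$ orthogonal to $e_2$, and $\partial e_3=\frac12\partial e_1$. Hence
$$\partial O_*=(\partial e_1)^\top e_2-e_2^\top\partial e_1=\frac{\dot g^\top g-g^\top\dot g}{|g|^2}.\qquad∎$$

All constants in this proof depend on $y_0$ only through upper bounds for $|y_0|$ and $1/|\mathcal E(y^k_0)|$. They are therefore locally uniform in $y_0$.

*Proof of Corollary 3.3.* Use the construction with $N=n$ and $T=t$. On $\{\tau_n<t\}$, put
$$c_*=\frac{t-A_{\tau_n}(a)}{t-\tau_n}.$$
If $\tau_n<\zeta(a)$ and $c_*\in[\frac12,2]$, use the speed $c_*$ in place of $1$ from $\tau_n$ onwards. This choice is $\mathcal F_{\tau_n}$-measurable, so $W(a)$ is still a Brownian motion.

Almost surely on $\{\tau_n<t\}$, the choice is made for all $a$ near $y_0$, and then $A_t(a)=t$. So $y^n_t(a)$ is the value at $t$ of the solution of $dY=c_*b(Y)du+\sqrt{c_*}\,\sigma(Y)dB$ started from $Y_{\tau_n}(a)$. This solution is smooth in its starting point and in $c_*$, and $\partial c_*=-\partial\tau_n/(t-\tau_n)$. ∎

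## C Proof of Theorem 4.1

**Part 1.** Using the cut-off system $Z(a)$, define $\tilde L(a)$ by replacing the arguments of $\Phi$ with
$$\mathbf 1_{\tau^k_n\le T}\,F\big(A^k_{\tau^k_n},Y^k_{\tau^k_n-}\big)\qquad\text{and}\qquad\int_0^TF(A^k_u,Y^k_u)\,dA^k_u.$$
The density $dA^k/du$ is a bounded function of $Z$ with bounded derivatives. By Lemma B.2, $\tilde L$ is smooth, and the suprema of its derivatives on the unit ball have all moments. So $\mathbb E\tilde L$ is smooth and can be differentiated under the expectation.

If $|a-y_0|<R$, then $L(a)=\tilde L(a)$, because $A^k_T\ge T-1$. Both variables are bounded. Hence, for every $p$,
$$|\mathbb EL(a)-\mathbb E\tilde L(a)|\le C\,\mathbb P(R\le|a-y_0|)\le C_p|a-y_0|^p.$$

The function $\mathcal J(a)=\mathbb EL(a)$ does not depend on the reference point, since every $W(a)$ is a Brownian motion. Fix $m$. For a reference point $x$ near $y_0$, let $\Pi_x$ be the degree $m$ Taylor polynomial at $x$ of the corresponding $\mathbb E\tilde L$. Then
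$$|\mathcal J(a)-\Pi_x(a)|\le C|a-x|^{m+1},$$
locally uniformly in $x$.

We finish with the usual converse to Taylor's theorem. On the ball of radius $|x-x'|$ around $x'$, we have $|\Pi_x-\Pi_{x'}|\le C|x-x'|^{m+1}$. Scaling and the equivalence of norms on polynomials give
$$|\partial^\iota(\Pi_x-\Pi_{x'})(x')|\le C|x-x'|^{m+1-|\iota|}.$$
For $|\iota|<m$, the map $x\mapsto(\partial^\iota\Pi_x)(x)$ is therefore differentiable, with gradient $(\nabla\partial^\iota\Pi_x)(x)$. Since $\Pi_x(x)=\mathcal J(x)$ and $m$ is arbitrary, $\mathcal J$ is smooth. Its derivatives at $y_0$ are those of $\mathbb E\tilde L$.

**Part 2.** The process $G(y(a))$ does not jump at events. Both $t$ and $A_t(a)$ are bounded stopping times of $(\mathcal F_{U_s})_s$, with the clock of Step 3. Itô's formula and optional stopping give
$$\mathbb EG(y_t(a))=\mathbb EG\big(y_{A_t(a)}(a)\big)-\mathbb E\int_t^{A_t(a)}\mathcal LG(y_s(a))\,ds.$$
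As in Part 1, the first term has derivative $\mathbb E[\nabla G(y_t)\xi_t]$.

For the second term take $a=y_0+\epsilon\xi_0$. The integral is bounded in $L^2$, so the event $\{R\le|a-y_0|\}$ contributes $o(\epsilon)$. On its complement, the integral divided by $\epsilon$ is dominated by $C\Gamma(1+\sup_{u\le T}|y_u|)$. It converges almost surely to $\theta_t\mathcal LG(y_t)$, because $y$ is continuous at $t$ and $Z(a)\to0$ uniformly. Dominated convergence completes the proof. ∎

## D Forward sensitivities for SLIF networks

For a SLIF neuron we have $\mathcal E=-r$, $g=\sigma$ and $\alpha=\mu_1(i-\psi+r)$. The second row of the table gives $c=\rho^2$ and $\nu=-(\rho\alpha'-\alpha)/r$. Differentiating,
$$\kappa=2\eta,\qquad \frac{d\eta}{du}=-\frac{\eta\alpha+\dot\alpha}{r}.$$
The potential component of $\xi$ is $-\eta r$, so $\dot\alpha=\mu_1(\partial i+\eta r)$. This gives (8)–(9). The reset value is constant, so $\eta=0$ after each spike.

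*Proof of Theorem 4.2.* Let $\omega$ be smooth and nondecreasing, with $\omega=0$ on $(-\infty,1]$ and $\omega=1$ on $[2,\infty)$. Put $h_m(s)=e^{-\mu_2s}\omega(ms)$. Theorem 4.1 applies to $h_m$. Moreover $0\le h_m\le1$, $\int|h_m'|\le2$, and $h_m=h$ outside $[0,2/m]$.

Fix a direction of differentiation and any sequence of parameters $(I^{(m)},w^{(m)})\to(I,w)$. We work on the path space of $v$ over $[0,T]$. Let $\mathbb P_m$ be the law with kernel $h_m$ and the $m$-th parameters, and let $\mathbb P$ be the law with $h$ and $(I,w)$. Write $\mathcal G_m$ and $\mathcal G$ for the corresponding sums in (11), viewed as functionals of the path. We will prove

$$\mathbb E_m\mathcal G_m\to\mathbb E\,\mathcal G. \tag{14}$$

After the $N$-th spike of neuron $k$, we set $r^k=1$. Each $r^k$ is then positive and right-continuous. Constants below do not depend on $m$.

**Step 1: Convergence of laws and of paths.** The input currents are uniformly bounded. Their differences tend to zero in $L^2[0,T]$, uniformly over paths. By Girsanov's theorem and Pinsker's inequality, the laws are equivalent and $\mathbb P_m\to\mathbb P$ in total variation. Lemma B.1 holds uniformly under $\mathbb P_m$, and $\Lambda_T<\infty$ holds $\mathbb P$-almost surely.

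Let $(\eta,\theta)$ solve (8)–(9) for the $m$-th system, and put
$$\bar\theta^k_u=2\int_0^u|\eta^k_t|\,dt,\qquad Q=1+\sum_k(\bar\theta^k+|\eta^k|),\qquad H_u=1+\sum_{j,n}|h_m'(u-\tau^j_n)|.$$
Then $\int_0^TH\,du\le C$ and $|\partial i^k|\le CH\big(1+\sum_j\bar\theta^j\big)$. Resets can only decrease $Q$, so

$$dQ\le C\,H\Big(1+\sum_k\frac1{r^k}\Big)Q\,du. \tag{15}$$

Fix a path with $\Lambda_T<\infty$. For large $m$, the windows $[\tau,\tau+2/m]$ after distinct spike times are disjoint, and every $r^k$ is bounded below on them, independently of $m$. Outside the windows, $H\le C$. By (15), $\limsup_m\sup_uQ_u<\infty$.

Across a window, each $\theta^k$ changes by $O(1/m)$ and each $r^k$ by $o(1)$, while $\int_0^{2/m}h_m'\to1$. The increment of $\eta^k$ is therefore the jump (10), up to $o(1)$. Outside the windows, the coefficients of the linear equations converge in $L^1$. Induction over the spike times gives uniform convergence of $\theta$. Hence $\mathcal G_m\to\mathcal G$ $\mathbb P$-almost surely.

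**Step 2: A first-moment bound.** For a constant $M$ to be chosen, set
$$q(r)=1-e^{-Mr},\qquad \Psi=1+\sum_k\big(\bar\theta^k+|\eta^k|\,q(r^k)\big)\le Q.$$
For one neuron, before its $N$-th spike,
$$dr=-\mu_1(i-\psi+r)\,du-\sigma\,dB,\qquad d|\eta|\le\frac{C|\eta|+\mu_1|\partial i|}{r}\,du.$$
Since $0\le q'\le M$ and $q(r)/r\le M$, the drift of $\bar\theta+|\eta|q(r)$ is at most
$$|\eta|\Big(2+2CM-\tfrac12\sigma^2M^2e^{-Mr}\Big)+\mu_1M|\partial i|.$$
Choose $M$ so large that the bracket is negative for $r\le1/M$. For $r>1/M$ it is at most a constant times $q(r)$.

The process $\Psi$ is continuous at spikes, because $q(r^k)\to0$ before a spike of neuron $k$ and $\eta^k=0$ after it. Hence $\Psi_u\exp(-C\int_0^uH)$ is a nonnegative local supermartingale. For stopping times $S\le S'\le T$, it follows that

$$\mathbb E_m[\Psi_{S'}\mid\mathcal F_S]\le C\,\Psi_S. \tag{16}$$

**Step 3: Uniform integrability.** Let $S_0=0$, and let $S_1,S_2,\dots$ be the successive distinct spike times of the network, capped at $T$. Then $S_{KN+1}=T$. We show by induction on $l$ that

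$$\lim_{\lambda\to\infty}\limsup_m\mathbb E_m[\Psi_{S_l};\Psi_{S_l}>\lambda]=0. \tag{17}$$

This holds for $l=0$, since $\Psi_0=1$. Assume it for $l$. For $0<\epsilon<\frac12$, let
$$E_\epsilon=\Big\{Q_{S_l}\le1/\epsilon,\ \min_kr^k_{S_l}\ge2\epsilon\Big\}\in\mathcal F_{S_l}.$$
Put $S^*=(S_l+2/m)\wedge T$. Let $S$ be the first time after $S_l$ at which $\min_kr^k\le\epsilon$, capped at $S^*$. On $E_\epsilon$ there is no spike in $(S_l,S]$. So $S\le S_{l+1}$, and (15) gives $Q_S\le C_\epsilon$. We distinguish three cases.

- **On $E_\epsilon^c$.** Step 1 gives $\limsup_m\mathbb P_m(E_\epsilon^c)\to0$ as $\epsilon\to0$. By (16), $\mathbb E_m[\Psi_{S_{l+1}};E_\epsilon^c]\le C\,\mathbb E_m[\Psi_{S_l};E_\epsilon^c]$. By the induction hypothesis, the upper limit of this in $m$ tends to $0$ with $\epsilon$.
- **On $E_\epsilon\cap\{S<S^*\}$.** The $\mathbb P_m$-probability of this event tends to $0$, by right-continuity and convergence in total variation. By (16) at $S$, the event contributes at most $CC_\epsilon$ times its probability.
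- **On $E_\epsilon\cap\{S=S^*\}$.** Here $H\le C$ on $(S,S_{l+1})$. So (15) gives $\Psi_{S_{l+1}}\le C_\epsilon e^{C\Lambda_T}$, which is bounded in $L^2(\mathbb P_m)$ uniformly in $m$.

Letting $m\to\infty$, then $\lambda\to\infty$, then $\epsilon\to0$ proves (17) for $l+1$.

**Step 4: Conclusion.** We have $|\mathcal G_m|\le C\Psi_T$. By Step 1, the expectations of bounded continuous functions of $\mathcal G_m$ under $\mathbb P_m$ converge to those of $\mathcal G$ under $\mathbb P$. Together with (17), this shows that $\mathcal G$ is integrable and proves (14). Also $\mathbb E_mL\to\mathbb EL$, since $L$ is bounded.

These limits hold along every convergent sequence of parameters. So the expected losses for $h_m$ and their gradients converge locally uniformly. The limit $\mathbb EL$ is therefore $C^1$, with gradient (11). ∎

## E Proof of Proposition 3.1

Let $\varphi_t(a)$ be the flow without events, driven by $B$.

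**Part 1.** Put $X_t=\mathcal E(\varphi_t(y_0))$. By symmetry assume $X_0>0$, and let $S_x=\inf\{t:X_t\le x\}$.

For small $\epsilon$, put $\lambda=\epsilon^{7/8}$ and condition on the past at $S_\epsilon<\infty$. Let $\vartheta$ be the further time that $X$ takes to leave $(-\epsilon,\lambda)$. On this interval, the drift $|g|^2+2X\alpha$ of $X^2$ is bounded below by a positive constant. Hence $\mathbb E\vartheta\le C\lambda^2$.

Optional stopping for $X$ bounds the probability of leaving at $\lambda$ by $(2\epsilon+C\lambda^2)/\lambda$. With Markov's inequality for $\vartheta$, this gives
$$\mathbb P\big(S_\epsilon<\infty,\ S_{-\epsilon}>S_\epsilon+\epsilon^{3/2}\big)\le C\epsilon^{1/8}.$$
Apply the Borel–Cantelli lemma along $\epsilon=2^{-m}$ and use monotonicity. Almost surely on $\{\tau_1<\infty\}$, we obtain $S_{-\epsilon}-S_\epsilon=O(\epsilon^{3/2})$.

On $[0,\tau_1+1]$ we have $|\mathcal E(\varphi_t(a))-X_t|<C'|a-y_0|$ for $a\ne y_0$ near $y_0$, with a finite random $C'$. So both $\tau_1(a)$ and $\tau_1(y_0)$ lie in $[S_\epsilon,S_{-\epsilon}]$ for $\epsilon=C'|a-y_0|$. This proves Part 1.

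**Part 2.** Let $D_t(a)$ be the stochastic exponential of $\int_0^t\beta(\varphi_s(a))\,dB_s$. Appending $\log D$ to the flow shows that it is smooth in $a$. Itô's formula gives
$$\frac{\mathcal E(\varphi_t(a))}{D_t(a)}=\mathcal E(a)+\int_0^t\frac{\alpha(\varphi_s(a))}{D_s(a)}\,ds,$$
so this quotient is $C^1$ in $(t,a)$.

At $(\tau_1,y_0)$ its time derivative is nonzero. Its gradient $\nabla\mathcal E\,\nabla\varphi/D$ is also nonzero, since $\nabla\mathcal E\,\mu=\alpha\ne0$ there and $\nabla\varphi$ is invertible. By the implicit function theorem, $\tau_1(a)$ is $C^1$ near $y_0$ with nonzero gradient. For each small $s>0$ there is thus $a_s$ with
$$\tau_1(a_s)=\tau_1+s,\qquad |a_s-y_0|=O(s).$$
Consequently,
$$y^1_{\tau_1+s}(a_s)-y^1_{\tau_1+s}(y_0)=\Xi_s+O(s),\qquad \Xi_s=\mathcal T(\varphi_{\tau_1+s}(y_0))-y^1_{\tau_1+s}(y_0).$$

The Itô process $\Xi$ starts at $0$ and has continuous coefficients. Its initial diffusion matrix is $(\nabla\mathcal T\sigma-\sigma\circ\mathcal T)(y_{\tau_1-})\ne0$. Writing its martingale components as time-changed Brownian motions and applying the law of the iterated logarithm gives $\limsup_{s\downarrow0}|\Xi_s|/\sqrt s=\infty$.

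The flow maps from time $\tau_1+s$ to time $t$ are locally bi-Lipschitz, uniformly for small $s$. The same divergence therefore holds at time $t$. ∎
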